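# Eigenmanifolds at Degenerate Minima of Analytic Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenmanifolds are families of oscillations between two points of rest that grow out of an equilibrium of a conservative mechanical system. Wotte et al. obtained them at minima of an analytic potential with positive definite Hessian and a non-resonant frequency. We prove existence in three settings that allow arbitrary resonances and a Hessian that is singular or zero. With two degrees of freedom, every isolated minimum carries an Eigenmanifold. In any dimension, an isolated minimum of order $m$ carries a weak Eigenmanifold, whose paths may self-intersect, if the $m$-th root of the potential is Lipschitz. This includes all convex potentials. Under a point symmetry, every minimum of a non-constant potential carries a Rosenberg manifold, and the number of weak Rosenberg manifolds is at least the rank of the Hessian. The families are local discs, analytic away from the equilibrium, and their periods are asymptotic to $cE^{1/m-1/2}$ as the energy $E$ tends to zero. Uniqueness and smoothness at the equilibrium are not asserted.

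## 1 Introduction

A robot that follows one of its own unforced oscillations needs little actuation. Families of such oscillations, indexed by energy, are therefore useful targets for periodic tasks.

Wotte, Sachtler, Albu-Schäffer, Stramigioli and Della Santina [1] derived the geometry of these families for analytic conservative mechanical systems (CMs). Their main theorem states that the Lyapunov subcenter manifold of a non-resonant frequency consists of brake orbits. The paths of the small orbits are embedded arcs, and their ends form a connected curve, the generator. Their second theorem adds a point symmetry and concludes that all these orbits cross the equilibrium configuration.

Both theorems assume a positive definite Hessian of the potential. This fails for purely nonlinear springs, for quasi-zero-stiffness mechanisms, and at a buckling threshold. If the Hessian is zero, there is no linear oscillation to continue, and periods diverge near the equilibrium. The potential well may also have long, narrow, branching valleys.

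We show that the families survive in many such cases. All data are analytic, the minimum value of the potential $V$ is zero, and $m$ is its order of vanishing. The contributions are:

1. **Theorem 5.** With two degrees of freedom, every isolated minimum carries an Eigenmanifold.
2. **Theorem 6.** In any dimension, an isolated minimum carries a weak Eigenmanifold if $V^{1/m}$ is Lipschitz. This holds if $V$ is convex, has a definite leading form, or has a nonzero Hessian.
3. **Theorem 8.** Under the symmetry of [1], every minimum of a non-constant potential carries a Rosenberg manifold, in any dimension. There are at least $\operatorname{rank}\operatorname{Hess}V$ weak Rosenberg manifolds, whatever the resonances.

The case of three or more degrees of freedom with neither the symmetry nor the Lipschitz condition is left open.

Section 2 fixes the setting. Section 3 turns suitable sequences of orbits into families. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The existence proofs are in Appendix A.

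### 1.1 Related literature

Eigenmanifolds were introduced in [2]. Weinstein [3] and Moser [4] removed non-resonance from the existence theory of periodic orbits at a nondegenerate minimum. See [5] for symmetric systems and [6] for indefinite Hamiltonians. Degenerate equilibria are allowed in the center theorems of Dancer and Rybicki [7] and of Pérez-Chavela, Rybicki and Strzelecki [8]. These are the closest predecessors, but they need a nonzero linear frequency, that is, $m=2$. The main novelty here is the case $m>2$.

Seifert [9] found a brake orbit at each regular energy whose potential well is a disc. Multiplicity is treated in [10] and in the preprints [11, 12]. These results concern one energy at a time, and do not join the orbits into a family that reaches the equilibrium.

Homogeneous potentials have straight-line modes [13]. Manevich and Mikhlin [14] continued such modes under a nondegeneracy condition on the variational equation. No such condition is imposed below.

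Several ideas in the proofs are borrowed. Curve selection is a standard tool of analytic bifurcation theory [15]. Appendix A.2 combines a linking construction in the spirit of Benci [16] with a deformation related to Struwe's monotonicity argument [17]. Appendix A.3 uses an isoperimetric problem in the manner of Berger [18], and the reduction method of [3–5].

## 2 Preliminaries and problem statement

### 2.1 Conservative mechanical systems

We work in an analytic chart centered at an equilibrium configuration $\bar x$, with
$$H(q,p)=\tfrac12p^\top M(q)^{-1}p+V(q),\qquad q,p\in\mathbb R^n .$$

**Standing assumptions.** The inertia $M$ is analytic and positive definite. The potential $V$ is analytic, is not constant near $0$, and has a local minimum there.

We normalize $M(0)=I$ and $V(0)=0$, and write
$$V=V_m+O(|q|^{m+1}).$$
The *leading form* $V_m$ is a nonzero, nonnegative form of even degree $m\ge2$. The minimum is *isolated* if $V(q)>0$ for small $q\neq0$. The letters $c,C$ denote positive constants.

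### 2.2 Brake orbits and Eigenmanifolds

A solution is symmetric in time about each instant at which $p=0$. Suppose a non-constant solution starts at rest and next comes to rest at time $t_1$. Then its minimal period is $2t_1$, its rest times are the multiples of $t_1$, and it has exactly two *brake points* [1, App. A]. We call it a *brake orbit*. Between the brake points its path in configuration space has nonzero velocity, which is the immersion property of [1].

In [1], an Eigenmanifold is by definition a Lyapunov subcenter manifold. The following version does not refer to the linearization.

**Definition 1.** A *weak Eigenmanifold* is a set
$$\mathcal M=\{(0,0)\}\cup\bigcup_{0<E<E_0}\zeta_E(\mathbb R),$$
where $\zeta_E$ is a brake orbit of energy $E$ starting at rest, $\zeta_E(0)$ and the minimal period $T(E)$ are analytic in $E\in(0,E_0)$, and the orbits shrink to $(0,0)$ as $E\to0$. It is an *Eigenmanifold* if each path is injective on $[0,T(E)/2]$. It is a *(weak) Rosenberg manifold* if, in addition, each path contains $\bar x$.

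The map $(E,\vartheta)\mapsto\zeta_E(\vartheta T(E))$ on $(0,E_0)\times\mathbb R/\mathbb Z$ is analytic, injective, and proper into $\{0<H<E_0\}$. It is an immersion, since $dH$ equals $1$ on its $E$-derivative and vanishes on its nonzero $\vartheta$-derivative. Thus $\mathcal M$ is a topological disc, and an analytic surface away from the equilibrium. Its brake points form two analytic curves that join at the equilibrium into one arc. This is the generator property of [1].

### 2.3 Point symmetry

As in [1], a CM is *symmetric* if an involution $\varphi$ fixes $\bar x$, has differential $-\mathrm{id}$ there, and preserves $M$ and $V$. Since $\varphi$ is an isometry, it equals $-\mathrm{id}$ in Riemannian normal coordinates. These coordinates are analytic, and we use them for symmetric CMs. Then $M$ and $V$ are even.

Suppose a brake orbit starts at rest at $x$ and first reaches $0$ at time $t_0$. Uniqueness of solutions gives $q(2t_0-t)=-q(t)$. Hence the brake points are $\pm x$, the minimal period is $4t_0$, and $q=0$ exactly at the odd multiples of $t_0$. So the timing statement of [1] holds on every weak Rosenberg manifold of a symmetric CM.

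### 2.4 Problem statement

1. Which minima carry an Eigenmanifold when nothing is assumed about the linear frequencies?
2. Does the symmetry alone produce a Rosenberg manifold?
3. How does the period behave near the equilibrium?

## 3 From sequences of orbits to Eigenmanifolds

At energy $r^m$, the expected amplitude is $r$ and the expected period is $r^{1-m/2}$. The orbit need not lie within distance $O(r)$ of the equilibrium, so we rescale about one of its brake points.

**Definition 2.** Consider a sequence of brake orbits with brake points $x_i\to0$, energies $r_i^m$, and periods $T_i$ that need not be minimal. The sequence is *tame* if
$$T_i\le Cr_i^{1-m/2},\qquad |\partial^\alpha V(x_i)|\le Cr_i^{m-|\alpha|}\quad(|\alpha|<m).\tag{1}$$

The derivative bounds are automatic when $x_i=O(r_i)$.

Substitute $q=x+ru$, $p=r^{m/2}w$, $t=r^{1-m/2}\tau$. By Taylor's formula, the new Hamiltonian is
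$$h=\tfrac12w^\top M(x+ru)^{-1}w+\sum_{|\alpha|<m}c_\alpha u^\alpha+\sum_{|\alpha|=m}u^\alpha R_\alpha(x,ru),\tag{2}$$
where the $R_\alpha$ are analytic and
$$\alpha!\,r^{m-|\alpha|}c_\alpha=\partial^\alpha V(x).\tag{3}$$
We regard $x$, $r$ and $\mathbf c=(c_\alpha)$ as independent parameters. Then (2) is analytic also at $r=0$.

For a tame sequence, pass to a subsequence on which $\mathbf c_i\to\mathbf c^*$ and $\tau_i:=r_i^{m/2-1}T_i/2\to\tau^*$. The limiting potential is nonnegative, so the limiting solution $u^*$ with $u^*(0)=w^*(0)=0$ exists for all time. The sequence is *rectilinear* if, for some such subsequence, $u^*$ is a non-constant motion along a line and $\tau^*$ is its first positive rest time.

We use two known results.

- **Curve selection** [19]. If $z^*$ lies in the closure of a semianalytic set $Z$, there is a curve $z(s)$, analytic at $s=0$, with $z(0)=z^*$ and $z(s)\in Z$ for small $s>0$.
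- **Yorke's bound** [20]. A non-constant periodic orbit of a Euclidean vector field with Lipschitz constant $L$ has period at least $2\pi/L$.

**Proposition 3 (Selection of a family).**

(a) *A tame sequence yields a weak Eigenmanifold with*
$$T(E)=(c+o(1))\,E^{1/m-1/2}\qquad(E\to0),\quad c>0.\tag{4}$$

(b) *If the sequence is rectilinear, it yields an Eigenmanifold satisfying* (4).

(c) *Let the CM be symmetric. Suppose $d$ tame sequences have common energies, are pairwise distinct at each energy, and satisfy $q(T_i/4)=0$. Then they yield $d$ weak Rosenberg manifolds that satisfy* (4) *and meet only at the equilibrium. Each rectilinear sequence among them yields a Rosenberg manifold.*

*Proof.* (a) Let $(u,w)$ be the solution of (2) starting at $(0,0)$. For parameters near $(0,0,\mathbf c^*)$ and times in $[0,\tau^*+1]$, it is jointly analytic in time and parameters. Define a set $Z$ of points $(x,r,\mathbf c,\tau)$ by (3) and
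$$c_0=1,\qquad w(\tau)=0,\qquad r>0,\qquad\tau>0,\qquad\sum_{|\alpha|=1}c_\alpha^2>0 .$$
This set is semianalytic near $z^*=(0,0,\mathbf c^*,\tau^*)$, and $z^*$ lies in its closure. Each point of $Z$ gives a brake orbit of energy $r^m$ within distance $O(r)$ of $x$.

Select a curve in $Z$ ending at $z^*$. The function $r(s)$ is analytic, vanishes at $0$, and is positive for $s>0$. Hence $r'(s)>0$ for small $s>0$, and $E=r^m$ is an analytic parameter there.

The rescaled orbits lie in a fixed ball, on which the vector fields have a common Lipschitz constant. By Yorke's bound, $\tau^*>0$, and the first rest time is $\tau(s)/N(s)$ with a bounded integer $N(s)$. For each fixed $N$, the analytic function $s\mapsto w(\tau(s)/N)$ vanishes either identically or nowhere for small $s>0$. So $N(s)$ is constant for small $s>0$. This proves analyticity of $T(E)$ and (4).

(b) For some vector $e$, we have $e\cdot (u^*)'>0$ on $(0,\tau^*)$ and $e\cdot (u^*)''\ne0$ at both ends. Along the selected curve, $u\to u^*$ in $C^2$ and $u'(0)=u'(\tau(s))=0$. Therefore $e\cdot u'>0$ on $(0,\tau(s))$ for small $s$, and the path is injective.

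(c) Apply curve selection to the product of the $d$ sets $Z$, with a common $r$ and the additional semianalytic conditions
$$x^j+ru^j(\tau^j/2)=0,\qquad x^j\neq\pm x^l\quad(j\ne l).$$
The selected orbits pass through $0$. By Section 2.3 their brake points are $\pm x^j$, so they are distinct. The arguments for (a) and (b) apply to each factor. ∎

The next lemma identifies when the derivative bounds in (1) hold everywhere.

**Lemma 4.** *The following are equivalent near $0$:*

(i) *$V^{1/m}$ is Lipschitz;*

(ii) *$V(x+v)\le C\,(V(x)+|v|^m)$;*

(iii) *$|\partial^\alpha V|\le CV^{1-|\alpha|/m}$ for $|\alpha|<m$, wherever $V>0$.*

*Proof.* Clearly (i) implies (ii). Assume (ii) and let $V(x)=r^m>0$. Then $r^{-m}V(x+ru)$ is uniformly bounded for $|u|\le1$. So is the last sum in (2), and hence so is the polynomial $\sum c_\alpha u^\alpha$. Its coefficients are therefore bounded, which is (iii). Finally, (iii) bounds the gradient of the continuous function $V^{1/m}$ wherever it is positive, which gives (i). ∎

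## 4 Eigenmanifolds without linear frequencies

The standing assumptions of Section 2.1 apply throughout.

### 4.1 Time-symmetric systems

**Theorem 5 (Two degrees of freedom).** *Let $n=2$ and let the minimum be isolated. Then there is an Eigenmanifold satisfying* (4).

*The same holds at a non-isolated minimum, unless $V=f^m$ for an analytic function $f$ with $df(0)\neq0$.*

*Proof.* See Appendix A.1. ∎

In particular, the immersion, embedding, brake point and generator properties of [1] all hold on this family.

**Theorem 6 (Any number of degrees of freedom).** *Let the minimum be isolated, and let $V^{1/m}$ be Lipschitz near it. Then there is a weak Eigenmanifold satisfying* (4).

*Proof.* See Appendix A.2. ∎

The hypothesis depends neither on the chart nor on the inertia.

**Corollary 7.** *An isolated minimum carries a weak Eigenmanifold satisfying* (4) *in each of these cases:*

(a) *$V$ is convex in some analytic chart;*

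(b) *$c\sum_j|f_j|^{m_j}\le V\le C\sum_j|f_j|^{m_j}$ for finitely many Lipschitz functions $f_j$ and exponents $m_j\ge m$, as happens when $V_m$ is positive definite;*

(c) *$\operatorname{Hess}V(0)\ne0$.*

*Proof.* We check Lemma 4(ii). In case (b) it follows term by term. In case (c) we have $m=2$ and
$$V(x+v)\le V(x+v)+V(x-v)\le2V(x)+C|v|^2 .$$

In case (a), the Łojasiewicz inequality [19] gives $V(x)\ge c|x|^N$ for some integer $N$. So on $[0,2]$, the function $t\mapsto V(tx)$ differs from its Taylor polynomial of degree $N-1$ by at most $CV(x)$. By convexity it is at most $V(x)$ on $[0,1]$. Equivalence of norms on polynomials of bounded degree gives $V(2x)\le CV(x)$. Hence
$$V(x+v)\le\tfrac12V(2x)+\tfrac12V(2v)\le C\,(V(x)+|v|^m).\qquad∎$$

### 4.2 Time- and spatially symmetric systems

**Theorem 8 (Rosenberg manifolds).** *Let the CM be symmetric. The dimension is arbitrary, and the minimum need not be isolated.*

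(a) *There is a Rosenberg manifold satisfying* (4).

(b) *There are at least $\operatorname{rank}\operatorname{Hess}V(0)$ weak Rosenberg manifolds satisfying* (4) *that meet only at the equilibrium.*

*Proof.* See Appendix A.3. ∎

At a nondegenerate minimum, part (b) gives $n$ families. This is the number obtained in [1] when all frequencies are mutually non-resonant.

## 5 Examples

### 5.1 2-DoF systems

**Purely nonlinear springs.** Give a double pendulum the potential $q_1^4+(q_2-\pi/2)^6$. The Hessian is zero at the minimum, so Lyapunov's theorem gives no family. Theorem 5 gives an Eigenmanifold with $T(E)\sim cE^{-1/4}$.

**A branching valley.** Let $V=(q_1^2-q_2^3)^2+q_2^8$, so that $m=4$. On the cusp $q_1^2=q_2^3$ we have $\partial_1^2V=8q_2^3$ and $V^{1/2}=q_2^4$. By Lemma 4, $V^{1/4}$ is not Lipschitz. Theorem 5 still applies, for every analytic inertia.

**A minimum without oscillations.** Let $M=I$ and $V=e^{q_2}q_1^m$. Then $\dot p_2=-V$, so a periodic solution has $q_1\equiv0$ and is constant. Here $V^{1/m}$ is Lipschitz. Thus the exception in Theorem 5 cannot be dropped, and neither can isolatedness in Theorem 6.

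### 5.2 5-DoF system

The five-link pendulum of [1, Sec. 5] is symmetric and has a nondegenerate minimum. By Theorem 8 it keeps at least five weak Rosenberg manifolds when its positive masses, lengths and stiffnesses are varied, including at exact resonances.

## 6 Conclusion

Families of brake orbits with a connected generator can exist without any linear oscillation. For analytic CMs we obtained them at all isolated minima with two degrees of freedom, at all symmetric minima of non-constant potentials, and at all isolated minima where $V^{1/m}$ is Lipschitz. Whether every isolated minimum with $n\ge3$ carries such a family is not settled here. We also do not know whether the paths in Theorem 6 can always be chosen free of self-intersections.

## Appendix A: Proofs

### A.1 Two degrees of freedom

By Proposition 3, Theorem 5 follows once we find a rectilinear tame sequence. There are three cases, according to the leading form.

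#### A.1.1 The leading form is a power of a linear form

**Principal part.** Rotate the chart so that $V_m=aq_1^m$. The equation $\partial_1^{m-1}V=0$ defines an analytic curve $q_1=\psi(q_2)=O(q_2^2)$. Replace $q_1$ by $q_1-\psi(q_2)$, which preserves $M(0)$ and $V_m$. Now
$$V=\sum_i a_i(q_2)q_1^i,\qquad a_m(0)=a,\qquad a_{m-1}\equiv0,$$
and $\operatorname{ord}a_i>m-i$ for $i<m$.

If all $a_i$ with $i<m$ vanished, then $V=f^m$ with $df(0)\neq0$, and the minimum would not be isolated. This is the excluded case. So the slope of the first edge of the Newton polygon,
$$\sigma=\min_{i<m}\frac{\operatorname{ord}a_i}{m-i},$$
lies in $(1,\infty)$. Put $\varrho=r^{1/\sigma}$, so that $r/\varrho\to0$. With all derivatives, locally uniformly,
$$r^{-m}V(rX,\varrho Y)\to P(X,Y)=aX^m+\sum_{i\le m-2}b_iX^iY^{\sigma(m-i)}.\tag{5}$$
Only integer exponents occur, some $b_i$ is nonzero, and $P\ge0$.

**A well of maximal action.** On the closed set of triples $(Y,\alpha,\beta)$ with $\alpha\le\beta$ and $P(\cdot,Y)\le1$ on $[\alpha,\beta]$, consider the continuous function
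$$I=\int_\alpha^\beta\sqrt{2(1-P(X,Y))}\,dX .$$

We claim that $\beta-\alpha\to0$ as $|Y|\to\infty$. Otherwise, along a sequence, the polynomials $P(\alpha+\cdot\,,Y)$ are bounded on a fixed interval. Their leading coefficient is fixed, so their complex roots stay bounded. But the roots of $P(\cdot,Y)$ are $|Y|^\sigma$ times those of $P(\cdot,\pm1)$. The latter sum to zero and are not all zero, so two of them differ. The corresponding roots of $P(\cdot,Y)$ move apart without bound, a contradiction.

Hence $I$ attains a positive maximum, on a compact set. Choose a maximizer $(Y_0,\alpha,\beta)$ with $Y_0$ largest. Then $[\alpha,\beta]$ is a component of $\{P(\cdot,Y_0)\le1\}$.

**This well contains no equilibrium of energy one.** Suppose that $P=1$ and $\partial_XP=0$ at a point of $[\alpha,\beta]\times\{Y_0\}$. Then $\int_\alpha^\beta P(1-P)^{-1/2}dX=\infty$. Multiplying $X$ by $(1-\varepsilon)^{1/m}$ and $Y$ by $(1-\varepsilon)^{1/(\sigma m)}$ multiplies $P$ by $1-\varepsilon$. This gives an admissible triple with action
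$$(1-\varepsilon)^{1/m}\int_\alpha^\beta\sqrt{2\bigl(1-(1-\varepsilon)P(X,Y_0)\bigr)}\,dX .$$
By Fatou's lemma, its right derivative at $\varepsilon=0$ is $+\infty$. This contradicts maximality.

So $P<1$ inside the interval, and both ends are simple roots of $P=1$. The ends and the action $I(Y)$ therefore continue analytically near $Y_0$. By the choice of $Y_0$, the function $I(Y)$ has a local maximum there and is not constant. Thus $I'$ changes sign at $Y_0$.

**Persistence.** Substitute
$$q=(rX,\varrho Y),\qquad p=r^{m/2}\bigl(\Pi_X,(r/\varrho)\Pi_Y\bigr),\qquad t=r^{1-m/2}\tau .$$
The new equations are Hamiltonian, with Hamiltonian $r^{-m}H$. It converges with all derivatives to $\frac12\Pi_X^2+P(X,Y)$.

For $Y$ near $Y_0$, release the system from rest at rescaled energy $1$, near the left end of the well. Follow it to the zero of $\Pi_X$ near the right end. This zero is transversal in the limit, so it persists. In the limit $Y$ is constant along the motion, and the final value of $\Pi_Y$ is
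$$-\int\partial_YP\,d\tau=I'(Y).$$
For small $r$ the final value is $I'(Y)+o(1)$, uniformly in $Y$. It therefore vanishes at some $Y_r\to Y_0$.

This gives brake orbits of energy $r^m$ and period $O(r^{1-m/2})$. By (5), at their brake points
$$\partial_1^i\partial_2^lV=O(r^{m-i}\varrho^{-l})=O(r^{m-i-l}).$$
So they are tame. In the variables of (2) we have $w=(\Pi_X,(r/\varrho)\Pi_Y)$, so the limit is a single swing parallel to the first axis. The sequence is rectilinear.

#### A.1.2 The leading form is rotationally symmetric

In this case and the next, use (2) with $x=0$ and $\mathbf c=0$, at rescaled energy $1$. Its potential is $U_r(u)=r^{-m}V(ru)$, and its limit is $h_0=\frac12|w|^2+V_m(u)$.

Here the level $\{V_m=1\}$ is a circle. Every trajectory of $h_0$ released from it crosses a diameter in the same time $\tau_0$.

For small $r$, release the system from each point $\xi$ of the nearby closed curve $\{U_r=1\}$. Stop at the time near $\tau_0$ at which $w^\top M^{-1}\nabla U_r=0$. This time is smooth in $\xi$, since the time derivative of that expression tends to $-|\nabla V_m|^2\neq0$.

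The end points $(\hat u(\xi),\hat w(\xi))$ form a closed curve. It is joined to the initial curve by trajectories in one energy level, so the Poincaré–Cartan invariant gives $\oint\hat w\cdot d\hat u=0$. Hence $\hat w\cdot\partial_\xi\hat u=0$ for some $\xi$. The vectors $\partial_\xi\hat u$ and $M^{-1}\nabla U_r$ are independent, being close to a nonzero tangent and a nonzero normal of the circle. So $\hat w=0$ there.

These brake orbits are tame, and a subsequence converges to a diameter.

#### A.1.3 All other leading forms

Write $V_m=|u|^mg(\vartheta)$ in polar coordinates. Now $g$ is not constant, and $V_m$ is not a power of a linear form. Rotate so that $g$ is maximal at $\vartheta=0$. The first axis then carries a brake orbit $(\phi(\tau),0)$ of $h_0$. It runs from $\phi_0>0$ to $-\phi_0$ in time $\tau_0$.

**Two curves in a section.** Release the limit system from the point of $\{V_m=1\}$ near $(\phi_0,0)$ with $u_2=\xi$. Let $(Y(\xi),W(\xi))$ be the value of $(u_2,w_2)$ when it first crosses $u_1=0$. Then
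$$(Y',W')(0)=(\eta,\eta')(\tau_0/2)\neq(0,0),$$
where $\eta''+\partial_2^2V_m(\phi,0)\eta=0$, $\eta(0)=1$ and $\eta'(0)=0$. So $\Gamma^+=\{(Y,W)\}$ is a regular analytic curve in the section.

Since $V_m$ is even, the points of the section whose trajectories come to rest near $(-\phi_0,0)$, after a time near $\tau_0/2$, form the curve $\Gamma^-=\{(-Y,W)\}$.

For small $r$ both curves have $C^1$-close counterparts, and an intersection of these gives a brake orbit. It suffices to show that $\Gamma^\pm$ are graphs over a common axis whose difference changes sign at $0$. The counterparts then meet at points tending to $0$, which gives a rectilinear tame sequence.

**The order of $Y$ is odd.** The angular momentum $L=u_1w_2-u_2w_1$ satisfies
$$L'=-|u|^mg'(\vartheta)=b\,u_1^{m-l}u_2^l+O(u_2^{l+1}).$$
Here $b>0$ and $l$ is odd, because $g$ has a strict local maximum at $0$. Linearizing, $(\phi\eta'-\eta\phi')'$ equals $b\phi^{m-1}\eta$ if $l=1$, and $0$ otherwise. In both cases $\eta/\phi$ is nondecreasing while it is positive. So $\eta>0$ on $[0,\tau_0/2)$. Integrating $L'$ up to the section gives
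$$|w_1|\,Y(\xi)=b\,\xi^l\int_0^{\tau_0/2}\phi^{m-l}\eta^l\,d\tau+O(\xi^{l+1}).$$
Thus $Y$ vanishes to the odd order $l$.

If $l\ge3$, both curves are graphs over the $w_2$-axis. Their difference $2Y$ changes sign, as required.

If $l=1$, they are graphs $w_2=F(u_2)$ and $w_2=F(-u_2)$. The difference is odd and analytic. It changes sign unless $\Gamma^+=\Gamma^-$ near $0$.

**The curves cannot coincide.** Suppose they do. Then each small $\xi$ starts a brake orbit, with half-period $\tau(\xi)$ depending smoothly on $\xi$. The action $S=\int_0^{\tau(\xi)}|w|^2d\tau$ is constant along this family, since the energy is fixed and $w=0$ at both ends. The virial identity gives $S=m\int V_m\,d\tau$. Integrating the energy then gives
$$\tau(\xi)=\left(\tfrac12+\tfrac1m\right)S=\tau_0 .$$

The flow of $h_0$ is complete and analytic. So $w(\tau_0)=0$ for every trajectory released from the component $\Sigma$ of the analytic curve $\{V_m=1\}$ through $(\phi_0,0)$.

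If $g>0$ everywhere, $\Sigma$ meets a direction that minimizes $g$. The straight orbit in that direction first comes to rest at time $\tau_0(\max g/\min g)^{1/m}>\tau_0$. This is a contradiction.

Otherwise $\Sigma$ escapes to infinity in a direction where $g=0$. Choose orthonormal coordinates $v$ in which this is the positive $v_2$-axis. Then $V_m=v_1^dG(v)$, with $d$ even and $G(0,1)>0$. Moreover $d<m$, since $V_m$ is not a power of a linear form. Hence $\partial_2G(0,1)=(m-d)G(0,1)>0$.

In a cone about this direction, $\partial_2V_m=v_1^d\partial_2G$ is therefore nonnegative, and it is positive on $\Sigma$. Speeds are at most $\sqrt2$, so a trajectory released far enough along $\Sigma$ stays in the cone until time $\tau_0$. It has $v_2'(\tau_0)<0$, again a contradiction. This proves Theorem 5. ∎

### A.2 Any number of degrees of freedom

We prove Theorem 6. Choose a unit vector $e$ with $V_m(e)>0$. Fix $\delta>0$ so that on $|q|\le2\delta$ the function $V^{1/m}$ is Lipschitz and vanishes only at $0$, and
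$$\tfrac12I\le M\le2I,\qquad\partial_e^mV\ge c>0 .$$
For a path $\gamma\in H^1([0,1],\mathbb R^n)$ in this ball, let $\bar\gamma$ be its mean, and put
$$K(\gamma)=r^{-2}\int_0^1\gamma'^\top M(\gamma)\gamma'\,ds,\qquad J(\gamma)=r^{-m}\int_0^1V(\gamma)\,ds .$$

Suppose that $dK=\lambda\,dJ$ at $\gamma$, with $K>0$ and $\lambda\ge0$. The natural boundary conditions are $\gamma'(0)=\gamma'(1)=0$. A geodesic starting at rest is constant, so $\lambda>0$. Then $q(t)=\gamma(t/\theta)$ extends to a brake orbit with period $2\theta$, where
$$\theta^2=\tfrac12\lambda r^{2-m}.\tag{6}$$

#### A.2.1 Two estimates

If $\bar\gamma=0$ and $K\le1$, then $\|\gamma\|_\infty\le\|\gamma'\|_{L^2}\le\sqrt2\,r$. So there is a constant $A$, independent of $r$, with
$$\bar\gamma=0,\quad K(\gamma)\le1\quad\Longrightarrow\quad J(\gamma)\le A.\tag{7}$$

Next consider the segments $\gamma_x(s)=x+br(s-\frac12)e$, for $|x|\le\delta$ and $br\le\delta$. The function $v=V\circ\gamma_x$ is nonnegative and satisfies $v^{(m)}\ge c(br)^m$. With $\chi=s^m(1-s)^m$, integration by parts gives
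$$c(br)^m\int\chi\le\int v\,\chi^{(m)}\le\|\chi^{(m)}\|_\infty\int v .$$
We can therefore fix $b\ge2$, independent of $r$, such that for all small $r$
$$J(\gamma_x)\ge A+2,\qquad 2\le K(\gamma_x)\le\Lambda:=2b^2.\tag{8}$$

#### A.2.2 A solution with bounded multiplier

Let
$$\mathcal N=\{\gamma:\ |\bar\gamma|\le\delta,\ \ \|\gamma-\bar\gamma\|_\infty\le\delta,\ \ 1\le K\le\Lambda\}.$$
This set is closed and bounded, and $\|\gamma-\bar\gamma\|_\infty\le2br$ on it.

**Claim.** *For every small $r$ there are $\gamma\in\mathcal N$ and $\lambda\in[0,\Lambda]$ with $J(\gamma)\le A+3$ and $dK=\lambda\,dJ$ at $\gamma$.*

Fix a small $r$ and suppose the claim fails.

**Compactness.** Let $\gamma_i\in\mathcal N$ and $\lambda_i\in[0,\Lambda]$ satisfy $(dK-\lambda_idJ)(\gamma_i)\to0$. A subsequence converges weakly and uniformly to some $\gamma$. Testing with $\gamma_i-\gamma$ gives $\int\gamma_i'^\top M(\gamma_i)(\gamma_i'-\gamma')\to0$. Weak convergence gives the same with $\gamma'$ as the first factor. Subtracting shows that the convergence is strong.

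Since the claim fails, there is thus $\kappa>0$ such that, on $\mathcal N\cap\{J\le A+3\}$, the segment from $\nabla K$ to $\nabla K-\Lambda\nabla J$ has distance at least $\kappa$ from zero.

**A vector field.** If $z$ is the point of this segment nearest to zero, both $dK$ and $dK-\Lambda\,dJ$ are at most $-\kappa$ on $-z/\|z\|$. A locally Lipschitz partition of unity now gives a bounded, locally Lipschitz field $Y_1$ near $\mathcal N\cap\{J\le A+3\}$ with
$$dK(Y_1)\le-\kappa/2,\qquad(dK-\Lambda\,dJ)(Y_1)\le0 .$$

The field $Y_0(\gamma)=\bar\gamma-\gamma$ preserves the mean. It satisfies $dK(Y_0)=-(2+O(r))K\le-1$ on $\mathcal N$.

Using a cutoff in $J$, form a convex combination $Y$ that equals $Y_1$ for $J\le A+2$ and $Y_0$ for $J\ge A+\frac52$. The field $X=Y/|dK(Y)|$ is locally Lipschitz, is bounded on $\mathcal N$, and satisfies
$$dK(X)=-1,\qquad dJ(X)\ge-1/\Lambda\quad\text{where }J\le A+2.\tag{9}$$

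**Contradiction.** The minimum is isolated, so $|\bar\gamma|\ge\delta/2$ implies $J\ge cr^{-m}>A+3$. The flow of $X$ keeps the mean fixed in that region. Hence the flow line from $\gamma_x$ stays in $\mathcal N$ until the time $K(\gamma_x)-1<\Lambda$. At that time it reaches a path $\tilde\gamma_x$ with $K=1$. By (8) and (9),
$$J(\tilde\gamma_x)\ge A+1 .$$

The mean of $\tilde\gamma_x$ is continuous in $x$, and equals $x$ when $|x|=\delta$. By Brouwer's theorem it vanishes for some $x$. This contradicts (7) and proves the claim.

#### A.2.3 Tameness

The path given by the claim has diameter $O(r)$ and contains a point where $V\le(A+3)r^m$. Since $V^{1/m}$ is Lipschitz, its energy satisfies $0<E=V(\gamma(0))\le Cr^m$. By (6) and $m\ge2$,
$$2\theta\le Cr^{1-m/2}\le CE^{1/m-1/2}.$$
As $r\to0$ the brake points tend to $0$, because the minimum is isolated. Lemma 4 supplies the derivative bounds in (1). Proposition 3(a) completes the proof of Theorem 6. ∎

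### A.3 Symmetric systems

#### A.3.1 Proof of Theorem 8(a)

On the paths $u\in H^1([0,1],\mathbb R^n)$ with $u(1)=0$ and $\|u'\|_{L^2}\le2$, put
$$K_r=\int_0^1u'^\top M(ru)u'\,ds,\qquad J_r=r^{-m}\int_0^1V(ru)\,ds .$$
As $r\to0$, these functionals and their differentials converge uniformly to those of $K_0=\int|u'|^2$ and $J_0=\int V_m(u)$.

The functional $K_r$ is weakly lower semicontinuous and $J_r$ is weakly continuous. So $J_r$ has a maximizer $u_r$ on $\{K_r\le1\}$. The bound $\|u'\|_{L^2}\le2$ is inactive for small $r$.

Along a sequence $r\to0$, the $u_r$ converge weakly to a maximizer $u_0$ of $J_0$ on $\{K_0\le1\}$. The maximum is positive, so homogeneity gives $K_0(u_0)=1$. The convergence is therefore strong.

Write $dJ_r=\mu_r\,dK_r$ at $u_r$. Testing with $u_r$ gives $\mu_r\to\frac m2J_0(u_0)>0$. Thus $q(t)=ru_r(t/\theta)$, with $\theta^2=r^{2-m}/(2\mu_r)$, is a solution with $p(0)=0$ and $q(\theta)=0$. By symmetry it extends to a brake orbit with period $4\theta$.

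To identify the limit, let $e$ maximize $V_m$ on the unit sphere, and put $\ell(s)=\int_s^1|u_0'|$. Then $K_0(\ell e)=1$ and
$$V_m(u_0)\le V_m(e)\,|u_0|^m\le V_m(\ell e).$$
Maximality forces equality everywhere. In particular, $|u_0(0)|=\int_0^1|u_0'|$ and $V_m(u_0(0))>0$. So $u_0$ moves monotonically along a segment to the origin.

The energies are $(V_m(u_0(0))+o(1))r^m$, and the brake points are $O(r)$. The sequence is therefore tame and rectilinear. Proposition 3(c) with $d=1$ applies. ∎

#### A.3.2 Proof of Theorem 8(b)

There is nothing to prove if the Hessian is zero, so let $m=2$. Rotate the chart so that $\operatorname{Hess}V(0)=\Omega^2=\operatorname{diag}(\omega_j^2)$, with $\omega_j\ge0$.

Divide the indices with $\omega_j>0$ into classes, where $j$ and $l$ are equivalent if $\omega_j/\omega_l$ is a quotient of odd integers. For a class $D$, choose $\theta_0>0$ so that $k_j=\omega_j\theta_0$ is an odd integer for each $j\in D$. No other $\omega_l\theta_0$ is then an odd integer.

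Consider loops with $u(-s)=u(s)$ and $u(s+\pi)=-u(s)$, and write $\langle\cdot\rangle$ for the mean over $[0,2\pi]$. Put
$$\mathcal A_r(u,\theta)=\Bigl\langle\frac{u'^\top M(ru)u'}{2\theta}-\theta r^{-2}V(ru)\Bigr\rangle+\theta .$$
The Euler–Lagrange expression has the same two symmetries as $u$. So a critical point gives a solution $q(t)=ru(t/\theta)$. It has energy $r^2$ and period $T=2\pi\theta$, and it satisfies $p(0)=0$ and $q(T/4)=0$.

These loops contain only odd cosine harmonics. On them, the kernel of $u\mapsto u''+\theta_0^2\Omega^2u$ consists of
$$u_a=\sqrt2\sum_{j\in D}\omega_j^{-1}a_j\cos(k_js)\,e_j,\qquad a\in\mathbb R^D .$$
On the $L^2$-orthogonal complement of the kernel, this operator is an isomorphism from $C^2$ to $C^0$.

Write $u=\rho u_a+z$, with $|a|=1$ and $z$ in that complement. Then
$$\mathcal A_0=\frac{\rho^2}2\Bigl(\frac{\theta_0^2}\theta-\theta\Bigr)+\theta+\frac12\bigl\langle\theta^{-1}|z'|^2-\theta z^\top\Omega^2z\bigr\rangle .$$
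The point $(\rho,\theta,z)=(1,\theta_0,0)$ is critical. The Hessian there is block diagonal, and its $(\rho,\theta)$-block has determinant $-4$.

For small $r$, the implicit function theorem therefore solves the equations for $(\rho,\theta,z)$ smoothly in $(a,r)$. By local uniqueness, the resulting loop $u(a,r)$ is odd in $a$, and the reduced functional is even. Its critical points on the sphere are critical points of $\mathcal A_r$. By the Lusternik–Schnirelmann theorem, a smooth even function on $S^{|D|-1}$ has at least $|D|$ antipodal pairs of critical points.

The brake points of the corresponding orbits are $\pm r\,u(a,r)(0)$. The map $a\mapsto u(a,r)(0)$ is $C^1$-close to the embedding $a\mapsto\sqrt2\,(a_j/\omega_j)_{j\in D}$, so it is injective. For small $r$, the images for different classes are disjoint. All the orbits found are therefore distinct.

At every small energy we have obtained $\sum_D|D|=\operatorname{rank}\operatorname{Hess}V(0)$ distinct brake orbits with $q(T/4)=0$. Their periods are bounded and their brake points are $O(r)$, so they form tame sequences. Proposition 3(c) completes the proof. ∎
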